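# The Limits of Finite-State Encodings into the Non-mixing Epistemic $\mu$-calculus

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bozianu, Dima and Enea proved that model checking is decidable for the non-mixing epistemic $\mu$-calculus with synchronous perfect recall. They translated reachability games with imperfect information into this fragment by adding a bookkeeping bit to the model. We determine how far such encodings go, an encoding being a fixed formula evaluated on the product of a finite arena with a fixed finite-state system.

If every agent sees when the arena moves and what the player then observes, an $\omega$-regular objective has a non-mixing encoding exactly when a deterministic Büchi automaton recognizes it. For the other $\omega$-regular objectives, information sets of size $w$ require $\Theta(w)$ fixpoint alternations, whatever the number of agents. Yet an alternation-free mixing formula works for all $w$.

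Without this visibility condition, $k$ agents with nested observations encode exactly those properties of the behaviour of an $n$-state arena that are decidable in time $\exp_k(O(n))$. The $\omega$-regular objectives that are not deterministic Büchi then need exactly two agents.

## 1. INTRODUCTION

The epistemic $\mu$-calculus adds knowledge modalities to the modal $\mu$-calculus. Under synchronous perfect recall its model-checking problem is undecidable. Bozianu, Dima and Enea [3] showed that the problem becomes decidable for *non-mixing* instances, where two agents may take part in the same fixpoint only if one of them observes everything that the other does.

A main motivation for this fragment is to express winning in games with imperfect information and non-observable objectives. Observable objectives have fixpoint characterizations [9], but non-observable ones are more delicate. Dima, Maubert and Pinchinat [10] proved that even the existence of a uniform strategy for reachability is not expressible in the calculus.

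That result concerns unmodified models. Proposition 2 of [3] treats reachability by changing the model: each state receives a bit that records whether the target has been seen. The algorithm of [3] is indifferent to such a change. The relevant question is therefore what the fragment can express *after* finite-state bookkeeping, and [10] gives no bound on this.

Our aim is to answer this question. We allow the bookkeeping system to be nondeterministic, to insert pauses and to introduce any number of agents. We call it *transparent* if each agent sees the pauses and the player's observations, as in the construction of [3].

Our first result is a lower bound (Theorem 4). Among $\omega$-regular objectives, transparent non-mixing encodings exist for the deterministic Büchi objectives and for no others. Already for co-Büchi, the alternation depth must grow linearly with the size of the information sets. Thus the formula proposed in [3, Section 3.2] for non-observable parity conditions cannot be repaired by transparent bookkeeping, even with arbitrarily deep nested knowledge.

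The linear bound is tight. It is also caused by the non-mixing restriction itself: with one closed fixpoint that mixes two incomparable agents, every $\omega$-regular objective has an alternation-free transparent encoding.

The proof makes the Finite Model Theorem of [3] uniform in a public input. This turns an encoding into a tree automaton with the same priorities, to which the strictness of the alternation hierarchy [1, 5] applies.

Our second result describes encodings that need not be transparent (Theorem 8). With $k$ nested agents, the method of [3] takes time $\exp_k(O(n))$ for a fixed formula. We prove the converse: every property of the arena's behaviour that is decidable within this time has an encoding with $k$ nested agents. Hence the non-mixing fragment captures exactly the elementary behavioural properties. We also show that an $\omega$-regular objective needs one agent if it is deterministic Büchi and two otherwise (Theorem 10).

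The closest earlier results of this kind are Otto's characterization of bisimulation-invariant polynomial time [18] and its higher-order extension [6]. They use polyadic or higher-order logics, whereas here the higher-order objects are information sets. For temporal epistemic logics without such fixpoints, exact complexities in the usual sense of completeness under reductions are given in [4].

The next section fixes notation. The third section defines encodings and proves the uniform Finite Model Theorem. The fourth contains the lower bound for transparent encodings, and the fifth treats arbitrary encodings. We close with some comments.

## 2. PRELIMINARIES

Put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. In a parity game, Eve wins an infinite play if the largest priority seen infinitely often is even. A player who cannot move loses. We use the following classical facts [11]:

- Parity games are positionally determined.
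- The winner of a finite game with perfect information and an $\omega$-regular condition wins with finite memory.
- A nonempty MSO-definable set of labelled binary trees contains the unfolding of a finite graph (Rabin).

**Systems and formulas:** A *multi-agent system* $M$ is a transition system with an initial state, a labelling of states by atoms, and a set $\Pi_a$ of atoms *seen* by each agent $a$. A *history* is a finite path from the initial state. We write $x\sim_a y$ if the histories $x,y$ have the same length and agree on $\Pi_a$ at every position. The class of $x$ is $[x]_a$. Formulas are given by

$$\varphi::=p\mid\neg p\mid Z\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid AX\varphi\mid EX\varphi\mid K_a\varphi\mid P_a\varphi\mid\mu Z.\varphi\mid\nu Z.\varphi .$$

They denote sets of histories. At $x$, the operators $AX$ and $EX$ quantify universally and existentially over the one-step extensions of $x$. The operators $K_a$ and $P_a$ do the same over $[x]_a$. Negation is defined by duality. We write $M\models\varphi$ if $\varphi$ holds at the initial history.

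**The non-mixing fragment:** Agents $a,b$ are *compatible* if $\Pi_a\subseteq\Pi_b$ or $\Pi_b\subseteq\Pi_a$. They are *mixed* in $\varphi$ if epistemic operators of both can be reached from one node of the syntax tree by descending through non-closed subformulas only. The formula is *non-mixing* if all mixed agents are compatible [3]. Pairwise compatible agents are called *nested*, and over nested agents every formula is non-mixing.

The *graph* of $\varphi$ is its syntax tree with an edge from each variable occurrence to its binder. In a nontrivial strongly connected component, the top node is a binder and all other nodes are non-closed. So, in a non-mixing formula, the agents of each component are nested.

**Index:** The *index* of $\varphi$ is the least $m$ for which the binders can be given priorities in $\{0,\dots,m\}$ as follows. Priorities are even for $\nu$ and odd for $\mu$, and the priority of the binder of $Z$ is at least that of every fixpoint subformula in which $Z$ is free. Up to an additive constant, the index is the alternation depth.

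All other nodes get priority $0$. The usual evaluation game has positions $(\psi,x)$, where $\psi$ is a node of the graph and $x$ is a history. It is a parity game, and Eve wins it iff $M\models\varphi$ [11].

**Arenas:** A *signature* consists of finite nonempty sets $A$ and $B$ of actions for Eve and Adam, $O$ of observations, and $\Gamma$ of colours. An *arena* $G$ has a finite set $V$ of states, an initial state $v_0$, and a transition function
$$V\times A\times B\to O\times\Gamma\times V.$$
If $(v,\alpha,\beta)$ is mapped to $(o,\gamma,v')$, we say that $G$ reads the *letter* $(\alpha,\beta,o,\gamma)$ from $v$ to $v'$.

Two states are *equivalent* if the same words can be read from them. A property of arenas is *behavioural* if it depends only on the words readable from $v_0$.

A strategy for Eve is a map $O^*\to A$. She *wins* $(G,W)$, for an objective $W\subseteq\Gamma^\omega$, if she has a strategy such that every play consistent with it has its colour sequence in $W$. She does not observe the colours.

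An *information set* is the set of states reachable under a given word in $(A\times O)^*$. The *width* of $G$ is the largest size of an information set.

A *recurrence objective* is one recognized by a deterministic Büchi automaton. The *co-Büchi* objective, over the colours *good* and *bad*, requires finitely many bad steps.

## 3. FINITE-STATE ENCODINGS

*Definition 1.* A **bookkeeper** $T$ is a finite multi-agent system in which each state $s$ carries a *move* $mv(s)$. The move is either a letter or the *pause* $\tau$.

The system $G\otimes T$ has states $(v,s)$, labelled like $s$, and starts in the pair of initial states. It has a transition $(v,s)\to(v',s')$ when $s\to s'$ in $T$ and one of the following holds:

- $mv(s')=\tau$ and $v'=v$;
- $G$ reads $mv(s')$ from $v$ to $v'$.

The bookkeeper is **transparent** if, for every agent $a$, the $\Pi_a$-label of $s$ determines whether $mv(s)=\tau$ and, if not, the observation in $mv(s)$.

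*Definition 2.* A pair $(T,\varphi)$ **encodes** a property of the arenas of a signature if $G\otimes T\models\varphi$ holds exactly for the arenas $G$ with that property. An objective $W$ *has an encoding* of some kind if, for every signature with its colours, the property "Eve wins $(G,W)$" has one.

The bookkeeping of [3, Proposition 2] is a transparent one-agent bookkeeper, once action names are turned into atoms.

### 3.1 Recurrence objectives and the others

In our constructions there are atoms for all components of a bookkeeper's state. In the transparent ones, an agent $a$ sees the pauses and the components $\alpha,o$ of each letter. For a test $\chi$ visible to $a$, put
$$\langle\chi\rangle\psi=K_aAX(\chi\to\psi).$$

The $\sim_a$-classes form a tree, and $\langle\chi\rangle Z$ holds on the classes whose $\chi$-children all lie in $Z$. The usual fixpoint formulas for games, written with this operator, therefore describe a game with perfect information. In this *class game*, Eve chooses $\chi$ and Adam chooses a child.

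The first proposition is the breakpoint construction of [17].

PROPOSITION 1. *Every recurrence objective has a transparent one-agent encoding.*

PROOF. The bookkeeper runs a deterministic Büchi automaton for $W$ on the colours. A flag $f$, initially false, is set whenever a letter leads to an accepting state. A pause is always available, and it clears $f$. Take
$$\nu Y.\mu Z.\Big((K_af\wedge\langle\tau\rangle Y)\vee\bigvee_{\alpha}\langle\alpha\rangle Z\Big).$$
This says that Eve can pause infinitely often in the class game while pausing only when $K_af$ holds. If she can, every resulting play visits an accepting state between consecutive pauses, so she wins $(G,W)$.

Conversely, let her follow a winning strategy and pause whenever $K_af$ holds. Suppose that she eventually stops pausing. Each later class then contains a history on which $f$ has been false since the last pause, or since the start if she never paused. König's lemma gives a losing play consistent with her strategy, a contradiction. □

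Every other $\omega$-regular objective can simulate co-Büchi.

PROPOSITION 2. *Let $W$ be $\omega$-regular and not a recurrence objective. Each co-Büchi arena $G$ can be transformed into an arena $G^W$, of linear size and at most twice the width, such that Eve wins $(G^W,W)$ iff she wins $G$.*

PROOF. By Landweber's theorem [15], a deterministic Muller automaton for $W$ has a reachable accepting loop contained in a rejecting loop. Let the word $u$ lead to a state of the first loop, and let $x$ and $y$ traverse the two loops from that state. After taking powers, $|x|=|y|\geq1$. For $z_i\in\{x,y\}$, the word $uz_1z_2\cdots$ is in $W$ iff $z_i=y$ for only finitely many $i$.

An *idle* step ignores the actions and gives a new observation *idle*. The arena $G^W$ first emits $u$ in idle steps. It then simulates each step of $G$ by one step with the same actions and observation, followed by $|x|-1$ idle steps. This block emits $x$ if the step is good and $y$ if it is bad.

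Inside a block, the state consists of the new state of $G$, the colour and the position in the block. This gives both bounds, and strategies correspond by ignoring the idle steps. □

### 3.2 A uniform version of the Finite Model Theorem

Fix a finite set $L$ of labels. A *driver* $P$ is a rooted graph in which each vertex $p$ has a label $\lambda(p)\in L$ and two successors $p0,p1$. We put $p\varepsilon=p$.

A *driven system* $D$ is a finite multi-agent system, with state set $R$, that has one transition relation $\to_\lambda$ for each $\lambda\in L$. It also has a map $dir:R\to\{0,1,\varepsilon\}$, which must be determined by the $\Pi_a$-label for every agent $a$. The system $D[P]$ has states $(p,r)$, labelled like $r$, and transitions
$$(p,r)\to(p\,dir(r'),\,r')\qquad\text{for } r\to_{\lambda(p)}r'.$$

An *automaton* has finitely many states, one of them initial, each with an owner and a priority. For each state $q$ and label $\lambda$ it has a set of moves $(q',d)$ with $d\in\{0,1,\varepsilon\}$. In its game on $P$, a move for $q$ and $\lambda(p)$ leads from $(q,p)$ to $(q',pd)$. It *accepts* $P$ if Eve wins this game.

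PROPOSITION 3. *Let $\varphi$ be non-mixing for $D$ and of index $m$. There is an automaton with priorities in $\{0,\dots,m\}$ that accepts exactly the drivers $P$ with $D[P]\models\varphi$.*

*For fixed $\varphi$ it can be built in time elementary in $|D|$. If there are $k$ nested agents and $L$ is fixed, it can be built in time $\exp_k(O(|R|))$.*

The proof uses the $a$-distinction of [3]. The point to check is that this construction does not depend on the driver.

PROOF. A *summary* is a finite set $\Theta$ with an initial element and maps
$$last:\Theta\to R,\qquad up:\Theta\times L\times R\to\Theta .$$
It assigns a value $\theta(x)$ to each history of each $D[P]$. The initial history gets the initial element. If $x$ ends at the vertex $p$, its extension by $(p',r')$ gets $up(\theta(x),\lambda(p),r')$. We require that $last(\theta(x))$ be the last $R$-component of $x$. The set $R$ itself is a summary.

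One summary *refines* another if a fixed map $h$ sends the values of the first to the values of the second. Products give common refinements. A summary is *$a$-stable* if there is a map $\kappa_a$ with
$$\theta([x]_a)=\kappa_a(\theta(x))\qquad\text{for all }P\text{ and }x.$$

Define $\Delta_a\Theta$ by $\theta'(x)=(\theta(x),\theta([x]_a))$. Since $a$ sees the directions, all histories in $[x]_a$ end at the same vertex $p$. When $x$ is extended by $(p',r')$, the second component $S$ therefore becomes
$$\{up(t,\lambda(p),r'') : t\in S,\ last(t)\to_{\lambda(p)}r'',\ r''\text{ agrees with }r'\text{ on }\Pi_a\}.$$
So $\Delta_a\Theta$ is a summary. It is $a$-stable, by the map $(t,S)\mapsto S\times\{S\}$.

Suppose that $\Theta$ is $b$-stable and $\Pi_a\subseteq\Pi_b$. All members of $[x]_b$ have the same $a$-class. Hence $\Delta_a\Theta$ is still $b$-stable, by the map $(t,S)\mapsto\kappa_b(t)\times\{S\}$.

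We now process the components of the graph of $\varphi$ from the bottom up. For each component, take a common refinement of $R$ and the summaries of the components below it. Then apply $\Delta_a$ for each of its agents, from the best informed to the least informed. Every node $\psi$ thus receives a summary $\Theta_\psi$ that refines those of its successors. If $\psi$ is labelled $K_a$ or $P_a$, this summary is $a$-stable.

The automaton has states $(\psi,t)$ with $t\in\Theta_\psi$. Owners and priorities are those of the evaluation game. A literal is a dead end whose winner is determined by $last(t)$. For an edge $\psi\to\psi'$ with refinement map $h$, the moves on label $\lambda$ are:

- $((\psi',h(up(t,\lambda,r'))),dir(r'))$ for $last(t)\to_\lambda r'$, at $AX$ and $EX$;
- $((\psi',h(t')),\varepsilon)$ for $t'\in\kappa_a(t)$, at $K_a$ and $P_a$;
- $((\psi',h(t)),\varepsilon)$ at all other nodes.

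Map the position $(\psi,x)$ to $((\psi,\theta_\psi(x)),p)$, where $p$ is the last vertex of $x$. This map preserves owners and priorities, and it sends the successors of a position onto the successors of its image. The two games therefore have the same winner.

Each $\Delta_a$ takes size $s$ to $s2^s$, and the number of operations depends only on $\varphi$. With $k$ nested agents, a single summary obtained by $k$ applications serves for all nodes. □

## 4. A LOWER BOUND FOR TRANSPARENT ENCODINGS

THEOREM 4. *Let $W$ be $\omega$-regular and not a recurrence objective. There is a signature over which every transparent non-mixing pair $(T,\varphi)$ of index $m$ gives the wrong winner of $(G,W)$ for some arena $G$ of width at most $m+6$.*

*Consequently, an $\omega$-regular objective has a transparent non-mixing encoding iff it is a recurrence objective.*

The bound depends neither on the size of $T$ nor on the number of agents. The idea is to hide the priorities of a parity game in a small information set while keeping its moves public. The game then acts as a driver, and Proposition 3 eliminates all the knowledge operators.

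A driver labelled by $L_d=\{\text{Eve},\text{Adam}\}\times\{0,\dots,d\}$ is a parity game. We need the following known form of the hierarchy theorem, for which we recall Arnold's argument [1].

PROPOSITION 5. *No automaton with priorities in $\{0,\dots,m\}$ accepts, among the finite $L_{m+1}$-drivers, exactly those won by Eve.*

PROOF. Let $\mathcal A$ be such an automaton, and let $t$ be an $L_{m+1}$-labelled binary tree. In the game of $\mathcal A$ on $t$, exchange the players and add one to all priorities. Unfold the result into a binary tree $F(t)$ as follows.

- Replace each choice by a binary tree of fixed depth, repeating moves if necessary. The new nodes have the same owner and priority $0$.
- Continue each dead end by a tree of constant priority $0$ or $1$, according to its winner.
- Add a dummy root.

Eve wins $F(t)$ iff $\mathcal A$ rejects $t$. The labels of $F(t)$ at depth $i$ depend only on the labels of $t$ at smaller depths. So $F$ has a fixed point, and $\mathcal A$ gives the wrong answer on it.

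By positional determinacy, the set of trees on which $\mathcal A$ is wrong is MSO-definable. By Rabin's theorem it contains the unfolding of a finite driver. □

PROOF OF THEOREM 4. For a finite $L_{m+1}$-driver $P$ we define a co-Büchi arena $G(P)$, with $A=O=\{0,1\}$ and $B=\{0,1\}^2$. Its states are the pairs $(p,h)$, where $p$ is a vertex and $h$ is *off*, $wait_j$ or $watch_j$, for odd $j\leq m+1$. It starts at the root with $h=wait_1$.

Suppose that the actions $\alpha$ and $(\beta,\xi)$ are played at $(p,h)$, and let $e$ be the priority of $p$. Put $d=\alpha$ if $p$ belongs to Eve, and $d=\beta$ otherwise. The observation is $d$ and the new vertex is $pd$. The second component implements the usual universal co-Büchi automaton for the parity condition:

- $wait_j$ becomes $watch_j$ if $\xi=1$, and otherwise becomes the next waiting state in cyclic order;
- $watch_j$ becomes *off* if $e>j$, and otherwise stays;
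- *off* stays.

The step is bad iff $h=watch_j$ and $e=j$.

Eve's strategies in $G(P)$ are her strategies in $P$, presented as functions of the directions taken so far. Consider a play of $P$. If its largest recurring priority is an odd number $j$, Adam can enter $watch_j$ after the last larger priority and cause infinitely many bad steps. If that priority is even, a watcher that sees its own priority infinitely often is eventually switched off. Hence Eve wins $G(P)$ iff she wins $P$.

An information set of $G(P)$ involves one vertex and at most one waiting state. Its size is therefore at most $\lfloor m/2\rfloor+3$. So $G(P)^W$ has width at most $m+6$, and its signature does not depend on $m$.

A state of $G(P)^W$ has the form $(p,z)$, where $z$ ranges over a finite set independent of $P$. The letters readable from it, and the updates of $z$, depend on $p$ only through $\lambda(p)$. The vertex moves in direction $d$ when the observation is $d\in\{0,1\}$, and otherwise stays.

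It follows that $G(P)^W\otimes T=D[P]$ for one driven system $D$ with states $(z,s)$. Here $dir(z,s)$ is the observation in $mv(s)$ if this is $0$ or $1$, and is $\varepsilon$ for idle steps and pauses. By transparency, every agent sees $dir$.

If $(T,\varphi)$ were correct on all the arenas $G(P)^W$, Proposition 3 would give an automaton contradicting Proposition 5. The last assertion of the theorem now follows from Proposition 1. □

The linear dependence on the width is optimal.

PROPOSITION 6. *Fix an $\omega$-regular objective $W$ and a signature. For each $w$, some transparent one-agent pair of index $O(w)$ is correct on all arenas of width at most $w$.*

PROOF. A *table* is a map $g:\{1,\dots,w\}\times B\to O\times\Gamma\times\{1,\dots,w\}$. Call a word $(g_1,o_1)(g_2,o_2)\cdots$ *correct* if $\gamma_1\gamma_2\cdots\in W$ whenever $i_0=1$ and $g_t(i_{t-1},\beta_t)=(o_t,\gamma_t,i_t)$ for all $t\geq1$.

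A nondeterministic Büchi automaton with $O(w)$ states recognizes the incorrect words. By [19], a deterministic parity automaton with largest priority $d=O(w)$ recognizes the correct ones.

With each letter $(\alpha,\beta,o,\gamma)$, the bookkeeper picks a table $g$, shows it to $a$, and advances this parity automaton. It also keeps a slot $i$, initially $1$. If $g(i,\beta)=(o,\gamma,j)$, the slot becomes $j$. Otherwise a flag *err* is set. Writing $pr_e$ for "the current priority is $e$", take
$$\cdots\mu Z_1.\nu Z_0.\bigvee_{e\leq d}\Big(K_a(\neg err\wedge pr_e)\wedge\bigvee_{\alpha,g}\langle\alpha\wedge g\rangle Z_e\Big).$$
This says that Eve can avoid *err* and produce a correct word in the class game. If she can, all resulting plays satisfy $W$.

Conversely, let her follow a winning strategy, number the states of each information set by slots, and announce the true transitions. Then *err* is never set. Every slot sequence describes a play consistent with her strategy, so the word is correct. □

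The non-mixing hypothesis cannot be dropped either. The next construction combines the bounded-visit method of [14, 21] with an indistinguishability chain that compares two numbers. A similar chain recognizes $a^nb^n$ in [2].

PROPOSITION 7. *Every $\omega$-regular objective has a transparent encoding with three agents in which every fixpoint subformula is closed. Only one of these subformulas mixes two agents.*

PROOF. Let $\mathcal N$ be a complete nondeterministic Büchi automaton for the complement of $W$. We first note that Eve wins iff, for some $K$, she has a strategy under which no run of $\mathcal N$ enters accepting states more than $K$ times.

Such a strategy is clearly winning. Conversely, her winning condition on action–observation sequences is $\omega$-regular, so if she wins then she wins with finite memory. The product of the arena, the memory and $\mathcal N$ then has no reachable accepting cycle, and its size is a suitable $K$.

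The bookkeeper begins with a pause that chooses a hidden bit $e$. Any number of further pauses may follow, and we call them *1-ticks*. Afterwards it reads only letters and guesses a run of $\mathcal N$. A step into an accepting state is a *2-tick*.

For $t=1,2$ it has bits $z_t,z'_t$, initially $0$, which change only at $t$-ticks. At such a tick $z_t$ may switch from $0$ to $1$. The bit $z'_t$ then takes the new value of $z_t$ if $e=0$, and the old value if $e=1$. The atom *first* holds as long as no tick has left its bit $z_t$ at $0$.

Besides $a$, there are two agents $b,c$ who see the moves and the run of $\mathcal N$. In addition, $b$ sees $z_1,z_2$ and $c$ sees $z'_1,z'_2$.

Fix the moves and the run, with $K$ 1-ticks and $N$ 2-ticks. The corresponding histories are the triples $(e,i,j)$, where $i\leq K$ counts the 1-ticks that left $z_1$ at $0$, and $j\leq N$ does the same for $z_2$. Agent $b$ sees exactly $(i,j)$, and $c$ sees exactly
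$$(\min(i+e,K),\ \min(j+e,N)).$$
The atoms $z_1$, $z_2$ and *first* mean $i<K$, $j<N$ and $i=j=0$, respectively. Put
$$le=\mu Y.\big(\neg z_2\vee(z_1\wedge P_b(e\wedge P_c(\neg e\wedge Y)))\big).$$

When $i<K$ and $j<N$, the two epistemic steps lead exactly to $(0,i+1,j+1)$. By induction on $N-j$, the formula $le$ holds iff $N-j\leq K-i$. Thus $K_a(\mathit{first}\to le)$ says that $N\leq K$ for all runs that $a$ considers possible. The encoding is
$$EX\,\mu X.\big(\tau\wedge(\mathit{safe}\vee EX\,X)\big),$$
where
$$\mathit{safe}=\nu Z.\Big(K_a(\mathit{first}\to le)\wedge\bigvee_\alpha\langle\alpha\rangle Z\Big).$$
The outer fixpoint chooses $K$, and *safe* says that Eve can respect this bound. □

## 5. THE POWER OF ARBITRARY ENCODINGS

THEOREM 8. *Fix a signature and $k\geq1$. A property of arenas has an encoding with $k$ nested agents, not necessarily transparent, iff it is behavioural and decidable in time $\exp_k(O(n))$ on arenas with $n$ states.*

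*It has a non-mixing encoding iff it is behavioural and decidable in elementary time.*

When pauses are hidden, indistinguishable histories can explore the arena at different speeds. An information set can then serve as a memory that holds states, and each further agent adds one level of sets. We first make this precise in a logic.

Fix $t\geq1$, and let $\bar V$ be the set of reachable states modulo equivalence. Put $D_0=\bar V\times\{1,\dots,t\}$, and call the second component the *mark*. Let $D_{j+1}$ be the set of nonempty subsets of $D_j$.

The logic $\mathcal L_k$ has variables of each order $j\leq k$, ranging over $D_j$. Its atomic formulas are $Y\in X$, for consecutive orders, and the following ones at order $0$:

- $x=y$;
- $x$ has mark $i$;
- the state of $x$ is initial;
- a given letter can be read from $x$;
- $y$ is the $(\alpha,\beta)$-successor of $x$ and has the same mark, for distinct variables $x,y$.

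The logic is closed under Boolean operations, quantifiers and least fixpoints of relations on $D_0,\dots,D_k$. Equality at higher orders is defined by extensionality.

PROPOSITION 9. *Every property defined by a sentence of $\mathcal L_k$ has an encoding with $k$ nested agents.*

PROOF. We first rename bound variables apart and remove the arguments of fixpoint relations. If $Z$ is defined on the tuple $\bar x$, replace $Z(\bar y)$ by
$$\exists\bar u\,(\bar u=\bar y\wedge\exists\bar x\,(\bar x=\bar u\wedge Z)),$$
with $\bar u$ fresh. Treat the application of the fixpoint itself in the same way. Formulas and fixpoint variables now denote sets of valuations of one finite set of variables. We call these variables the *program registers*, and add a *scratch register* $U_j$ of each order $j<k$.

**The bookkeeper.** Each step executes a freely chosen *command* and may emit one of the *signals* $s_1,\dots,s_{k-1}$. For $1\leq i\leq k$, agent $b_i$ sees the command and the signals $s_j$ with $j\geq i$. These agents are nested, and $a=b_k$ sees only the commands.

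Each state has a mark and a *role*, which is a register, *source* or *dead*. The initial role is *source*. Under each command, a history has one *default* successor and possibly a second one, labelled *fork*. Unless stated otherwise, a successor pauses, keeps its role and mark, and emits no signal. The commands are:

- $new(x,i)$, for $x$ of order $0$. Histories of role $x$ become dead. The source forks a successor with role $x$ and mark $i$.
- $step(x,\alpha,\beta)$, for $x$ of order $0$. The history of role $x$ plays $(\alpha,\beta)$. That is, the bookkeeper offers all letters with these actions, and the arena reads exactly one of them.
- $probe(\alpha,\beta)$. Every history whose role is a register plays $(\alpha,\beta)$.
- $add(X,Y)$, for $Y$ of order $j$ and $X$ of order $j+1$. Each history of role $Y$ forks a successor of role $X$, which emits $s_j$ if $j\geq1$.
- $init(X,Y)$. This acts like $add(X,Y)$, and the old histories of role $X$ become dead.

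**Contents of registers.** The histories with a given command word form one $a$-class. The following facts hold in each class, by induction on the command word. There is one source, and it is at $v_0$. There is at most one history for each register of order $0$. A history whose role has order $j$ has emitted no signal $s_i$ with $i\geq j$.

Let $h$ have a role $X$ of order $j$. Let $val_0(h)\in D_0$ consist of the class of its arena state and its mark. For $1\leq i\leq j$, put
$$val_i(h)=\{val_{i-1}(h') : h'\sim_{b_i}h,\ h'\text{ has role }X\}.$$
For $j\geq1$, all histories of role $X$ in the class are $b_j$-equivalent. So $val_j(h)$ does not depend on $h$, and we call it the *content* of $X$.

Consider $add(X,Y)$, where $Y$ has order $j$ and has a content. The new histories of role $X$ copy those of role $Y$, with the same equivalences among them. For $1\leq i\leq j$, the signal $s_j$ separates them from the old histories of role $X$ under $\sim_{b_i}$. Hence the copies and the old histories all keep their values $val_0,\dots,val_j$.

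The command therefore performs $X:=X\cup\{Y\}$. Likewise, $init(X,Y)$ performs $X:=\{Y\}$. A command other than *probe* preserves the role and all the values of a history whose role is a register other than its first argument.

**Quantifiers.** For a command $C$, put $[C]\psi=EX(C\wedge\neg\mathit{fork}\wedge\psi)$. For $x$ of order $0$ and $X$ of order $j+1$, define
$$\exists x\,\psi=\bigvee_i[new(x,i)]\,\mu Z.\Big(\psi\vee\bigvee_{\alpha,\beta}[step(x,\alpha,\beta)]Z\Big),$$
$$\exists X\,\psi=\exists U_j\,[init(X,U_j)]\,\mu Z.\big(\psi\vee\exists U_j\,[add(X,U_j)]Z\big),$$
with $Z$ fresh. Universal quantifiers are the duals.

Each of these formulas says that $\psi$ holds after some command word of the displayed form. By induction on the order, these words give the quantified register exactly the values in its domain. The only other registers they change are scratch registers of lower order.

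**Atomic formulas.** Let $Y$ have order $j$ and let $X$ have order at least $j$. We define a formula $eq^X_j(Y)$ that holds at a history $h$ of role $X$ iff $val_j(h)$ is the content of $Y$. Roles, marks and letters $\ell$ are used as atoms. For $j=0$, take
$$\bigvee_i\big(mark_i\wedge P_a(Y\wedge mark_i)\big)\ \wedge\ \nu Z.\bigwedge_{\alpha,\beta}[probe(\alpha,\beta)]\Big(Z\wedge\bigvee_\ell\big(\ell\wedge P_a(Y\wedge\ell)\big)\Big).$$
This says that the marks agree and that the two states read the same letters under every sequence of actions.

For $j\geq1$, with $U=U_{j-1}$, take
$$\forall U\,\Big(P_{b_j}\big(X\wedge eq^X_{j-1}(U)\big)\leftrightarrow P_a\big(Y\wedge eq^Y_{j-1}(U)\big)\Big).$$
The quantifier changes only registers of order less than $j$, so it preserves $val_j(h)$ and the content of $Y$. By induction, the two sides say $U\in val_j(h)$ and $U\in Y$. All these formulas are closed, so the negations are legitimate.

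The atomic formulas are now translated as follows.

| Atomic formula | Translation |
|---|---|
| $Y\in X$, with $Y$ of order $j$ | $P_a(X\wedge eq^X_j(Y))$ |
| $x=y$ | $P_a(x\wedge eq^x_0(y))$ |
| $x$ has mark $i$ | $P_a(x\wedge mark_i)$ |
| $x$ is initial | $\bigvee_i[new(U_0,i)](x=U_0)$ |
| $x$ reads $\ell=(\alpha,\beta,o,\gamma)$ | $[step(x,\alpha,\beta)]P_a(x\wedge\ell)$ |
| $y$ is the $(\alpha,\beta)$-successor of $x$ | $[step(x,\alpha,\beta)](x=y)$ |

Boolean operations and fixpoints are translated by themselves.

**Correctness.** Call a history *ready* if all program registers have contents in its class. These contents form its valuation. Suppose that each free fixpoint variable is interpreted by a set of valuations, and by a set of histories that agrees with its preimage on ready histories. We claim that a translated formula then holds at a ready history iff the original holds of its valuation.

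The proof is by induction on the formula. Atoms and quantifiers were treated above, and assignments preserve readiness. For a fixpoint, the claim follows by induction on its approximants.

Finally, prefix the translated sentence by existential quantifiers over all program registers. They lead from the initial history to ready ones. □

PROOF OF THEOREM 8. The histories of $G\otimes T$ correspond to the paths of $T$ whose letters can be read in $G$. Every encoded property is therefore behavioural.

An ordinary system is a driven system with one label and $dir=\varepsilon$. So Proposition 3 reduces model checking to a finite parity game with a fixed number of priorities. Such games are solvable in polynomial time, which gives both upper bounds.

Conversely, take a behavioural property decidable in time $\exp_k(O(n))$. By [7], an alternating machine with read-only input decides it in space $\exp_{k-1}(O(n))$. Choose an integer $c\geq1$ such that its configurations are coded by bit strings of length $\exp_{k-1}(cn)$.

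It suffices to simulate this machine on the minimal arena, so let $n=|\bar V|$. Take $t=c+1$. Since $|D_{j+1}|=2^{|D_j|}-1$, induction gives $|D_j|>\exp_j(cn)$.

As in [18], a linear order on $\bar V$ is definable. Start by ordering states by the letters they read. Then repeatedly break ties by comparing the tuples of successors lexicographically. This inflationary induction separates all inequivalent states, and inflationary inductions can be expressed with least fixpoints [12]. The order extends lexicographically to each $D_j$.

Regard $D_{k-1}$ as an ordered structure that contains the minimal arena, embedded by iterated singletons of elements with mark $1$. Represent a configuration by an element of $D_k$. Its code determines which of the first $\exp_{k-1}(cn)$ elements of $D_{k-1}$ are present, and all the remaining elements are present.

The properties of being an initial, accepting, existential or universal configuration are decidable in time polynomial in $|D_{k-1}|$. So is the successor relation. By the Immerman–Vardi theorem, polynomial-time properties of ordered structures are definable with least fixpoints [13]. All these properties are therefore definable in $\mathcal L_k$, with the configurations as unary predicates.

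One further least fixpoint, over $D_k$, defines acceptance by the alternating machine. Proposition 9 now gives the encoding. The second assertion follows because every elementary time bound is $\exp_k(O(n))$ for some $k$. □

We now return to games.

THEOREM 10. *Every $\omega$-regular objective has an encoding with two nested agents, not necessarily transparent. It has a one-agent encoding iff it is a recurrence objective.*

For the negative part we need a time bound. Its proof combines Reif's method of watching a hidden tape cell [20] with Michel's use of permutations [16].

PROPOSITION 11. *Over some fixed signature, co-Büchi arenas with $n$ states cannot be solved in time $2^{O(n)}$.*

PROOF. By the time hierarchy theorem, some language is decidable in time $2^{O(r\log r)}$, but not in time $2^{O(r)}$, on inputs of length $r$. By [7], it is accepted by an alternating machine $\mathcal M$ in space $O(r\log r)$. We may assume that all choices are binary and all branches halt.

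**Rack machines.** A *rack machine* has a finite alternating control, a cyclic tape of $N$ cells, and a cyclic rack of $N$ distinct, totally ordered tokens. It can rotate the tape, and read or write the scanned cell. It can also rotate the rack, and exchange or compare the first two tokens. With counters on the tape, it can exchange or compare the tokens at any two positions.

Let $d_i\in\{0,\dots,i-1\}$ count the positions before $i$ that hold a smaller token than position $i$. Exchanging the token at $i$ with the next larger token among the earlier positions increases $d_i$ by one and changes no other digit. Decreasing $d_i$ is symmetric.

The machine can thus read and set each digit. The digits with $i>N/2$ hold $\Omega(N\log N)$ bits in total. Hence a fixed rack machine, with $N=O(r)$ and the input on its tape, simulates $\mathcal M$ with the same choices. It first clears the digits, so it works from any arrangement of the tokens.

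**The arena.** Adam first secretly selects one tape cell or one token to watch. He does so through a binary tree of uniform depth, with constant observations. Afterwards, a state consists of the control state, the current position of the watched object and, for a cell, its content. There are $O(N)$ states.

At each step, Eve's action supplies the symbol read, the result of a comparison, or an existential choice. The control follows her answer. Adam's action consists of a hidden bit and a public part, which is the observation. The public part is either a universal choice or *restart*.

A restart resets the control and gives the watched cell the initial content of its current position. It leaves the rack alone. Halting states loop until a restart. A step is bad in three cases:

1. The control is in the rejecting state.
2. Eve reports the content of the watched cell incorrectly.
3. Eve declares the watched token to be the larger one in a comparison, and Adam's hidden bit is $1$. Adam then watches the other token.

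The signature is fixed, and the arena is computable in polynomial time. Eve's actions and observations determine the control state, the true tape and the permutation applied to the rack.

**Correctness.** Suppose that $\mathcal M$ accepts. Eve fixes an order on the tokens, answers truthfully, and follows an accepting strategy after each restart. Cases 1 and 2 never occur. Case 3 decreases the watched token, so it occurs fewer than $N$ times.

Suppose that $\mathcal M$ rejects, and fix a strategy for Eve. Let Adam restart periodically, leaving enough time for every truthful computation to halt. Between restarts, he applies a refuting strategy to the choices made since the last restart, playing arbitrarily where it is undefined. This determines one action–observation sequence.

Assume that all plays with this sequence have finitely many bad steps. Since Adam could be watching any cell, Eve misreports only finitely many reads.

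Draw an edge from one token to another if she declares the first larger than the second infinitely often. A cycle would let Adam cause case 3 infinitely often. So the graph is acyclic and extends to a total order.

From some restart onwards, all her answers are truthful for this order. Each later computation then reaches the rejecting state, which gives infinitely many bad steps, a contradiction.

Thus Eve wins iff $\mathcal M$ accepts. An algorithm running in time $2^{O(n)}$ would decide the language in time $2^{O(r)}$. □

PROOF OF THEOREM 10. Winning is a behavioural property. The action–observation sequences that admit a losing play are recognized by a Büchi automaton with $O(n)$ states. Determinizing it and solving the resulting parity game takes time $2^{n^{O(1)}}$ [8, 19]. Theorem 8 therefore gives an encoding with two nested agents.

Recurrence objectives have one-agent encodings by Proposition 1. For any other $\omega$-regular $W$, a one-agent encoding would solve $(G^W,W)$ in time $2^{O(n)}$, by Theorem 8. This contradicts Propositions 2 and 11. □

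## 6. CONCLUSIONS AND COMMENTS

Among $\omega$-regular objectives, the transparent bookkeeping of [3] extends to the recurrence objectives and, within the non-mixing fragment, no further. Both hypotheses of this lower bound are needed. Proposition 7 covers all $\omega$-regular objectives by mixing two incomparable agents, and Theorem 10 does so by giving up transparency. The encodings behind Theorem 10 do not follow the play: they use the arena as data and simulate an algorithm on it.

The proof of Theorem 4 uses the non-mixing condition only through Proposition 3. The bound therefore holds for any larger fragment whose formulas admit finite summaries independent of the driver.

We leave one intermediate case open. Suppose that all agents see the pauses, but some do not see all of Eve's observations. We do not know whether co-Büchi has a non-mixing encoding of this kind. By Theorem 10, it would need at least two agents.
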